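# Private Signalling for Multi-Period Demand Response: How Much Can an Affine Tariff Guarantee?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a one-period linear-quadratic model with public messages, Aïd, Kowli and Kulkarni showed that a transmission system operator (TSO) who charges marginal cost discloses renewable generation truthfully. We study how far this extends within the linear-quadratic model. It survives several delivery periods, and it survives private messages, but it fails when both are present. In that case, among affine net-load tariffs with a symmetric positive definite slope, only the slope of *average* cost makes truth telling optimal for all consumers and priors. We then ask what share of the first-best value of the forecast a tariff secures, in the worst case over priors and populations of small consumers. Marginal cost pricing secures zero. No tariff that is affine in load and generation, with a symmetric positive definite load slope, secures more than 8/9. Up to its intercept, exactly one attains this bound. If the price must depend on net load alone, the best share lies between 0.79 and 0.80.

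**Keywords:** Bayesian persuasion, demand response, private signalling, pricing, worst-case efficiency

## 1. Introduction

A TSO knows more than its customers about tomorrow's wind and sun, and an alert programme lets it decide how much of that knowledge to pass on. If it keeps the margin between sales and procurement costs, this decision depends on the tariff. Aïd, Kowli and Kulkarni [1] take a marginal cost $k+\beta x$ and a price $k+bx$, where $x$ is consumption net of renewable generation. For one consumer, they prove that full disclosure is optimal whenever $b$ is below a threshold $\bar b>\beta$. They extend the analysis to several consumers who all hear the same message. Marginal cost pricing thus appears to settle the question of disclosure with room to spare.

Two ordinary features of demand response are absent from that model. Consumers move load between hours, and they differ in how they can do so. Also, an alert sent to one phone need not be sent to another. We show that these two features together overturn the conclusion, and we find the exact limit of what affine pricing can recover.

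### 1.1 Main contributions

We keep the quadratic costs, the strategic consumers and the commitment assumption of [1]. We allow $d$ delivery periods and private messages. The cost slope $\beta$ becomes a matrix $B$. Throughout, tariffs are affine, with a symmetric positive definite slope in the load.

Our first result concerns truth telling under net-load tariffs. If $d=1$, or if messages are public, every slope $\theta B$ with $0<\theta\le1$ keeps the TSO truthful (Proposition 3.2). If $d\ge2$ and messages are private, this interval collapses to a point: **the only slope that is truthful in all markets is $B/2$, that of average cost** (Proposition 3.3). For any other slope, two suitable consumers make withholding profitable under every prior with a density.

Our main result concerns welfare. The *guarantee* of a tariff is the share of the first-best value of the forecast that survives the TSO's optimal signalling, in the worst case over priors and populations of small consumers. Marginal cost pricing has guarantee 1 if $d=1$ or messages are public. For $d\ge2$ and private messages, with $y$ the load and $q$ the renewable generation, we prove the following (Propositions 3.5 and 3.6).

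| Tariff | Always truthful? | Guarantee |
|---|---|---|
| Marginal cost, $k+B(y-q)$ | no | $0$ |
| Average cost, $k+\frac12B(y-q)$ | yes | $3/4$ |
| $k+\frac59B(y-q)$ | no | at least $0.79$; no net-load tariff reaches $0.80$ |
| $k+B(\frac12y-\frac23q)$ | yes | $8/9$; all other slopes give strictly less |

The bound $8/9$ also covers tariffs under which the TSO garbles. Its proof therefore requires markets in which the TSO's optimum over all private signalling policies can be identified.

### 1.2 Related works

The closest work is [1], which builds on Kamenica and Gentzkow [6]. Kolotilin, Corrao and Wolitzky [7] give conditions for full disclosure to one receiver with non-linear preferences. Munif et al. [9] choose a tariff to improve communication in the opposite direction, from consumers to an aggregator, in a single time slot.

It is known that private signals can serve a designer better than full disclosure in quadratic games. See Bergemann and Morris [3] for Cournot competition, and Bergemann, Heumann and Morris [2] for aggregate volatility. Smolin and Yamashita [11] and Miyashita and Ui [8] certify optimal information structures by attaching multipliers to the obedience constraints. We borrow this method for Lemma 3.4. These papers solve the designer's problem in a given game. Our question is which tariff performs best across all markets once the designer has responded to it.

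Identity (6) below is the projection argument of Radner's team theory [10], which Ui [12] carried over to Bayesian potential games. The potential structure of the consumers' game is noted in [1]. Behind Proposition 3.3 lies the classical fact that inversion reverses the order of positive matrices, whereas squaring does not preserve it [4]. We know of no earlier version of the characterisation of average cost pricing or of the bounds in the table.

## 2. Model

### 2.1 Several periods and private messages

Renewable generation over $d$ periods is a random vector $q\in\mathbb R^d$. Its prior is common knowledge and has bounded support. Consumer $i\in\{1,\dots,n\}$ chooses a reduction $a_i$ in a linear subspace $E_i\subseteq\mathbb R^d$ and consumes $y_i=y_i^0-a_i$. For example, $E_i=\mathbb R(1,-1)$ describes a consumer who shifts load between two periods. The total load is $y=\sum_iy_i$.

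The procurement cost of a net load $x=y-q$ is $f(x)=k\cdot x+\frac12x\cdot Bx$, with $B$ symmetric positive definite. A *tariff* is a vector of unit prices

$$p(y,q)=k'+Sy-Lq, \tag{1}$$

where $S$ is symmetric positive definite and $L$ is any matrix. It is a *net-load tariff* if $L=S$. Marginal cost pricing has $S=L=B$. Average cost pricing, $p=k+\frac12Bx$, satisfies $p\cdot x=f(x)$.

Consumer $i$ has utility

$$U^i=u_i\cdot y_i-\tfrac12a_i\cdot C_ia_i-p(y,q)\cdot y_i,$$

with $C_i$ symmetric positive definite. The TSO's profit is $p(y,q)\cdot y-f(y-q)$. Welfare is the sum of this profit and all utilities.

The TSO knows the population and commits to a *policy* $\pi$, which is a conditional law of messages $(m_1,\dots,m_n)$ given $q$. Consumer $i$ sees only $m_i$ and then chooses the whole vector $a_i$. Consumers play a Bayesian Nash equilibrium in square-integrable strategies, each accounting for their own effect on the price.

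A policy is *public* if all messages coincide. It is *truth telling* if all messages equal $q$, and *optimal* if it maximises expected profit. The model of [1] is the case $d=1$, $E_i=\mathbb R$, $S=L=b$, with public policies.

### 2.2 The guarantee of a tariff

Let $V(\pi)$ and $G(\pi)$ be the expected profit and welfare under $\pi$, minus their values when no information is sent. Let $G^{\rm fb}$ be the welfare that a planner who dictates all actions gains from observing $q$. This is the first-best value of the forecast.

Call a population *$\eta$-competitive* if $C_i\succeq S/\eta$ for all $i$. For small $\eta$, no single consumer has much market power. The *guarantee* of a tariff is

$$\rho(p)=\lim_{\eta\downarrow0}\ \inf\ \frac{G(\pi)}{G^{\rm fb}}.$$

The infimum runs over $\eta$-competitive populations of any size, priors with $G^{\rm fb}>0$, and optimal policies $\pi$. It can only increase as $\eta$ decreases. Hence the limit exists, and an upper bound on $\rho$ holds for every $\eta$.

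**Remark 2.1 (What is measured).** Like marginal cost pricing, the tariff may depend on $f$ but not on the population or the prior. The guarantee concerns only the value of information. It ignores any distortion of mean consumption, and the intercept $k'$ plays no role in it.

## 3. Results

### 3.1 The consumers' response

Multiply quantities by $S^{1/2}$ and prices by $S^{-1/2}$. This preserves the model and any proportionality between $S$, $L$ and $B$. **All computations below use these coordinates, in which $S=I$.**

Write $Q=q-\mathbb Eq$, $z_i=y_i-\mathbb Ey_i$ and $Z=\sum_iz_i$. For random vectors, let $\langle X,X'\rangle=\mathbb E[X\cdot X']$, with norm $\|\cdot\|$. Let $P_i=\mathbb E[\,\cdot\mid m_i]$. Let $W_i$ be the inverse of the compression of $C_i+I$ to $E_i$, extended by zero on $E_i^\perp$. Set

$$W=\sum_iW_i,\qquad A=\sum_iW_iP_i .$$

Each $P_i$ is an orthogonal projection that commutes with constant matrices. Hence $A$ is self-adjoint and $0\preceq A\preceq W$.

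A *profile* is a family $z'=(z'_i)$ of centred square-integrable random vectors with $z'_i\in E_i$, and $Z'$ denotes its sum. Put

$$(z,z')_c=\sum_i\langle z_i,(C_i+I)z_i'\rangle,\qquad T=(z,z)_c .$$

A star marks a quantity under truth telling.

**Lemma 3.1.** *Every policy has a unique equilibrium, and mean actions do not depend on the policy. Moreover,*

$$z_i=W_iP_i(LQ-Z),\qquad LQ-Z=(I+A)^{-1}LQ, \tag{2}$$

$$\begin{aligned}V&=\langle Z,BQ\rangle-\tfrac12\langle Z,BZ\rangle-T,\\ G&=\langle Z,BQ\rangle-\tfrac12\langle Z,BZ\rangle-\tfrac12\sum_i\langle z_i,C_iz_i\rangle .\end{aligned} \tag{3}$$

*The value $G^{\rm fb}$ is the maximum of the last expression over all profiles. An optimal policy exists.*

*Proof.* The utility $U^i$ is strictly concave in $a_i$, and its first-order condition is $a_i=W_i(P_ip+y_i^0-u_i)$. Take expectations and sum over $i$. This gives a linear equation for $\sum_i\mathbb Ea_i$ with the invertible matrix $I+W$, and it does not involve $\pi$. Each $\mathbb Ea_i$ is then determined.

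Subtracting the means gives the first equation in (2). Summing it gives $Z=A(LQ-Z)$, which is the second. Conversely, these equations define an equilibrium.

Profit and welfare are quadratic, so each splits into a function of the means and a covariance term. For cost, the covariance term is $\frac12\langle Z-Q,B(Z-Q)\rangle$. For revenue it is $\langle Z-LQ,Z\rangle$, which equals $-T$ by (4) below. This gives (3). The same splitting for the planner gives the formula for $G^{\rm fb}$. Existence of an optimal policy is proved in Appendix A.1. ∎

The first equation in (2) says that $(C_i+I)z_i-P_i(LQ-Z)$ is orthogonal to $E_i$. Pairing this with $z_i$ and summing gives

$$\langle Z,LQ\rangle=\|Z\|^2+T. \tag{4}$$

Under truth telling the projections drop out, so we may pair with any profile $z'$:

$$\langle Z',LQ\rangle=\langle Z',Z^*\rangle+(z',z^*)_c. \tag{5}$$

Taking $z'=z$ and using (4), we obtain

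$$\big(\|Z^*\|^2+T^*\big)-\big(\|Z\|^2+T\big)=\|Z^*-Z\|^2+(z^*-z,z^*-z)_c. \tag{6}$$

By (3), an optimal policy has $G\ge V\ge0$. Thus $0\le\rho\le1$.

Now suppose that $L=\theta B$ with $\theta\neq0$. Then (3) and (4) give

$$2\theta V=\langle Z,(2I-L)Z\rangle+2(1-\theta)T, \tag{7}$$

$$2\theta G=\langle Z,(2I-L)Z\rangle+(2-\theta)T+\theta\sum_i\|z_i\|^2. \tag{8}$$

For $\theta>0$ we also have

$$2\theta G^{\rm fb}=\max_{z'}\Big\{2\langle Z',LQ\rangle-\langle Z',LZ'\rangle-\theta\sum_i\langle z_i',C_iz_i'\rangle\Big\}. \tag{9}$$

Suppose further that $L=\kappa I$ and that the population is $\eta$-competitive, so that $C_i\succeq(C_i+I)/(1+\eta)$. Insert (5) into (9), and maximise the terms in $Z'$ and in $z'$ separately. This gives

$$2\theta G^{\rm fb}\le(1+\eta)\Big(\frac{\|Z^*\|^2}{\kappa}+\frac{T^*}{\theta}\Big). \tag{10}$$

### 3.2 Which tariffs keep the TSO truthful?

We first check that neither extension of [1] matters on its own.

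**Proposition 3.2.** *Let $S=L=\theta B$ with $0<\theta\le1$. Suppose that $\pi$ is public, or that every $W_i$ commutes with $W$, as happens when $d=1$. Then $V(\pi)\le V^*$, with equality only if $z=z^*$.*

*Proof.* In both cases $A$ commutes with $W$. Hence $M=I-(I+A)^{-1}$ and $M_*=I-(I+W)^{-1}$ commute, and $0\preceq M\preceq M_*\preceq I$. Since $L=I$ and $Z=MQ$, equations (4) and (7) give

$$2\theta V=\big\langle Q,[(2\theta-1)M^2+2(1-\theta)M]Q\big\rangle.$$

Therefore

$$2\theta(V^*-V)=\big\langle Q,(M_*-M)\big[\theta(M_*+M)+(1-\theta)(2I-M_*-M)\big]Q\big\rangle .$$

The bracket commutes with $M_*-M$ and dominates it. So the right side is at least $\|Z^*-Z\|^2$. If $Z=Z^*$, then (4) and (6) give $z=z^*$. ∎

For $\theta=1$, equations (8) and (10) give $G^*\ge G^{\rm fb}/(1+\eta)$. Thus marginal cost pricing has guarantee 1 if $d=1$, or if the TSO is confined to public policies.

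**Remark 3.1 (A curtailer and a shifter).** Let $d=n=2$ and $B=S=L=C_1=C_2=I$, so that $V=\frac12\|Z\|^2$. Take $E_1=\mathbb R(1,0)$, $E_2=\mathbb R(1,-1)$ and $Q=\xi(1,1)$, where $\xi$ is a fair random sign. Truth telling gives $Z=\xi(5,1)/17$ and $V=13/289$. Informing only the first consumer gives $Z=\xi(1,0)/3$ and $V=1/18$, which is larger. The curtailer's response opens a price gap between the periods, and the TSO prefers that the shifter not exploit it.

This example is typical.

**Proposition 3.3.** *Let $d\ge2$ and consider a net-load tariff.*

*(i) If $S=B/2$, truth telling is optimal for every population and prior, and every optimal policy induces the same actions as truth telling.*

*(ii) If $S\ne B/2$, then for every $\eta>0$ there is an $\eta$-competitive population of two consumers for which truth telling is suboptimal under every prior with a density.*

*(iii) Let $S=\theta B$ with $\theta\in(0,1]\setminus\{\frac12\}$. Suppose that the prior has a density and that each $E_i$ is a line $\mathbb Rv_i$. Then truth telling is optimal if and only if every $v_i$ is an eigenvector of $W$, in the coordinates where $S=I$. For two consumers, this means that $v_1$ and $v_2$ are parallel or satisfy $v_1\cdot Bv_2=0$.*

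*Proof.* (i) Here $L=I$ and $\theta=\frac12$, so (7) reads $V=\|Z\|^2+T$. Apply (6).

(ii) Put $D=I-B/2$ and $X=Q-Z$. By (3) and (4),

$$V=\tfrac12\langle Q,BQ\rangle-\langle X,Q\rangle+\langle X,DX\rangle .$$

Suppose that $E_i=\mathbb Rv$. Set $R=(I+W)^{-1}$, $R'=(I+W-W_i)^{-1}$ and $w=Rv$. The Sherman–Morrison formula gives $R'=R+\omega ww^\top$ with $\omega>0$. We claim that, under any prior with a density,

$$DRv\notin\mathbb Rv\quad\Longrightarrow\quad\text{truth telling is suboptimal.} \tag{11}$$

Fix $h\ne0$, and let $\zeta$ be the orthogonal projection of $q$ on $h^\perp$. Write $Q=\mathbb E[Q\mid\zeta]+\xi h$, so that $\mathbb E[\xi\mid\zeta]=0$. We have $\mathbb E\xi^2>0$. Otherwise $q$ would lie almost surely on the graph of a measurable function of $\zeta$, which is a Lebesgue null set.

Send $\zeta$ to consumer $i$, and $q$ to everyone else. By (2),

$$X=R\,\mathbb E[Q\mid\zeta]+\xi R'h,\qquad X^*=R\,\mathbb E[Q\mid\zeta]+\xi Rh .$$

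The cross terms between $\xi$ and $\mathbb E[Q\mid\zeta]$ vanish in expectation, so

$$V-V^*=\omega\,\mathbb E[\xi^2]\,(w\cdot h)(w'\cdot h),\qquad w'=2RDw-(1-\omega\,w\cdot Dw)\,w .$$

If $DRv\notin\mathbb Rv$, then $RDw\notin\mathbb Rw$, so $w$ and $w'$ are linearly independent. Some $h$ then makes both factors positive. This proves (11).

Since $D\ne0$ and $d\ge2$, we can choose $v\neq0$ such that the range of $D$ is not contained in $\mathbb Rv$. Then $\{g:Dg\in\mathbb Rv\}$ is a proper subspace. Take $i=1$, $E_1=\mathbb Rv$, $C_1=I/\eta$ and $E_2=\mathbb R^d$.

As $C_2$ ranges over $\{C\succ I/\eta\}$, the matrix $R'=(I+(C_2+I)^{-1})^{-1}$ ranges over an open set of symmetric matrices. So $R'v$ ranges over an open subset of $\mathbb R^d$, and we can arrange that $DR'v\notin\mathbb Rv$. Finally, $R'v=(1+\omega\,w\cdot v)Rv$, so (11) applies.

(iii) Now $D$ is a non-zero multiple of $I$, so necessity follows from (11). If $v_i$ is an eigenvector of $W$, then $W_i$, being a multiple of $v_iv_i^\top$, commutes with $W$. Sufficiency therefore follows from Proposition 3.2. For $n=2$, the vector $Wv_1$ is a multiple of $v_1$ plus a positive multiple of $(v_1\cdot v_2)v_2$, and likewise for $Wv_2$. This gives the last statement. ∎

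### 3.3 The 8/9 bound

A regulator might accept some garbling in return for better prices. To bound what this can achieve, we build markets with two types of consumers in which the TSO's optimum is to inform the first type and tell the second nothing. The construction is in Appendix A.2.

**Lemma 3.4.** *Let $d\ge2$ and $L=\theta B$ with $0<\theta\le1$. Let $e$ be a unit vector with $\kappa:=e\cdot Le<2\theta$, and put $\sigma=2(1-\theta)/(2-\kappa)\in[0,1)$. Given $s_1,s_2>0$ and $\mu>\sigma$, define*

$$\nu=\frac{1+\sigma s_1}{1+s_1},\qquad\delta=\frac{2(1-\nu)}{\mu},$$

$$F(x_1,x_2)=2(1+s_1)x_1+2(1-\delta)x_2-\kappa(x_1+x_2)^2-\theta(s_1x_1^2+s_2x_2^2).$$

*Suppose that*

$$(1+\sigma s_1)\big(\mu-1+(\mu-\sigma)s_2\big)>\big(\nu+\tfrac\mu2-1\big)^2. \tag{12}$$

*Then, whenever $F(x_1,x_2)>0$,*

$$\rho(p)\le\frac{2-\kappa+(2-\theta)s_1}{F(x_1,x_2)}. \tag{13}$$

The lemma also holds with $s_2=0$. Indeed, (12) then persists for $s_2>0$, and we can let $s_2\downarrow0$ in (13).

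**Proposition 3.5.** *Let $d\ge2$. Every tariff of the form (1) satisfies $\rho(p)\le8/9$. Equality holds if and only if $S=\frac12B$ and $L=\frac23B$. For these slopes, truth telling is always optimal, and every optimal policy satisfies $G\ge\frac{8}{9(1+\eta)}G^{\rm fb}$ in every $\eta$-competitive market.*

*Proof.* For the stated slopes we have $B=2I$, $\theta=\frac23$ and $L=\frac43I$. Then (7) reads $2\theta V=\frac23(\|Z\|^2+T)$. By (6), truth telling is optimal and every optimal policy has $z=z^*$. By (8) and (10),

$$2\theta G\ge\tfrac23\|Z^*\|^2+\tfrac43T^*=\tfrac89\big(\tfrac34\|Z^*\|^2+\tfrac32T^*\big)\ge\frac{8}{9(1+\eta)}\,2\theta G^{\rm fb}.$$

Step 2 below gives the matching bound $\rho\le\theta(2-\theta)=8/9$.

It remains to show that $\rho(p)\ge8/9$ forces these slopes. Throughout, $\xi$ is a fair random sign.

*Step 1: if $\rho>0$, then $L=\theta B$ for some $\theta\ne0$.* Suppose that $v\cdot Lh=0\ne v\cdot Bh$ for some $v$ and $h$. Take $Q=\xi h$ and one consumer with $E_1=\mathbb Rv$ and $C_1=I/\eta$. By (2), $z_1=0$ under every policy, whereas $G^{\rm fb}>0$. Hence $\rho=0$.

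So $\rho>0$ requires $Bh\in\mathbb R\,Lh$ for all $h$. Every non-zero vector is then an eigenvector of $B^{-1}L$ with a non-zero eigenvalue, which proves the claim.

*Step 2: if $\rho>0$, then $0<\theta\le1$ and $\rho\le\theta(2-\theta)$.* Fix a unit vector $e$ and put $\kappa=e\cdot Le$. Take $LQ=\xi e$ and one consumer with $E_1=\mathbb Re$ and $C_1=cI$. Then $z_1=(P_1\xi)e/(c+2)$, and (7) gives

$$2\theta V=\big[2-\kappa+2(1-\theta)(c+1)\big]\|z_1\|^2 .$$

If $\theta<0$ or $\theta>1$, then for large $c$ we have $V<0$ unless $z_1=0$. In these cases $\rho=0$.

If $0<\theta\le1$, then by (3) and (9) every policy satisfies

$$\frac{G}{G^{\rm fb}}=\|P_1\xi\|^2\,r(2-r),\qquad r=\frac{\kappa+\theta c}{c+2}.$$

Since $\|P_1\xi\|\le1$ and $r\to\theta$ as $c\to\infty$, the claim follows. In particular, $\rho\ge8/9$ implies $\frac23\le\theta\le1$.

*Step 3: if $\rho\ge8/9$, then $\kappa\le\frac43$ for every unit vector $e$.* Suppose that $\kappa>\frac43$. Take $n$ copies of the consumer of Step 2, with $c=\sqrt n$. Using equal actions in (9) gives

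$$2\theta G^{\rm fb}\ge\frac1{\kappa+\theta c/n}\longrightarrow\frac1\kappa .$$

Under any policy, (4) gives $T\le\|Z\|-\|Z\|^2\le1$. Also $\sum_i\|z_i\|^2=T/(c+1)$. Since $\frac23\le\theta\le1$, equation (8) yields

$$2\theta G\le\tfrac43\|Z\|-\big(\kappa-\tfrac23\big)\|Z\|^2+\frac1{c+1}\le\frac4{9\kappa-6}+\frac1{c+1}.$$

Letting $n\to\infty$, we get $\rho\le4\kappa/(9\kappa-6)<8/9$.

*Step 4: if $\rho\ge8/9$, then $\kappa=2\theta$ for every unit vector $e$.* We know that $0<\kappa\le\frac43\le2\theta$. Suppose that $\kappa<2\theta$, and apply Lemma 3.4 with $s_1=1$, $s_2=0$ and $\mu=\frac43$.

Here $\nu\in[\frac12,1)$, and (12) reads $\frac23\nu>(\nu-\frac13)^2$. This holds because $0<\nu-\frac13<\min(\nu,\frac23)$. Moreover,

$$\delta=\frac34\cdot\frac{2\theta-\kappa}{2-\kappa}>\frac38(2\theta-\kappa).$$

It follows that

$$F\big(\tfrac32,-\tfrac34\big)=\tfrac92+\tfrac32\delta-\tfrac9{16}\kappa-\tfrac94\theta>\tfrac98(4-\kappa-\theta).$$

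The numerator in (13) is $4-\kappa-\theta>0$. So $\rho<8/9$, a contradiction.

Steps 2 to 4 give $\theta=\frac23$ and $e\cdot Be=2$ for every unit vector $e$. Hence $B=2I=2S$. ∎

**Remark 3.2 (Where the ninth is lost).** Under the optimal tariff, small consumers deliver $2/3$ of the efficient response when flexibility is scarce, and $4/3$ of it when flexibility is abundant. Either error costs $(1/3)^2$. Reducing both errors requires a load slope above $B/2$, and Step 4 shows that the resulting withholding costs more than is gained.

**Remark 3.3 (Tie-breaking).** All the markets used for upper bounds have two-point priors, and the bounds hold in them for every optimal policy. Breaking the TSO's ties in favour of welfare would not help.

### 3.4 Prices that depend on net load alone

The optimal tariff weights load and generation differently. If the price must be a function of $y-q$, as in [1], the limit is lower. Write $\rho_\theta$ for the guarantee when $S=L=\theta B$.

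**Proposition 3.6.** *Let $d\ge2$.*

*(i) A net-load tariff has a positive guarantee if and only if $S=\theta B$ with $0<\theta<1$. In particular, marginal cost pricing has guarantee $0$.*

*(ii) For $0<\theta\le\frac12$, we have $\rho_\theta=\theta(2-\theta)$. For $\frac12\le\theta\le1$, we have $2\theta(1-\theta)\le\rho_\theta\le20(1-\theta)$.*

*(iii) $0.79\le\rho_{5/9}\le\sup_\theta\rho_\theta<0.80$.*

*Proof.* Part (i) follows from (ii) and Steps 1 and 2 above. In the rest of the proof, $\kappa=1$ and $\sigma=2(1-\theta)$.

*Lower bounds.* For an optimal policy put $\alpha=\|Z\|$ and $\gamma=\sqrt T$. Let $\alpha_*$ and $\gamma_*$ be their values under truth telling. Equations (4) and (5) with the Cauchy–Schwarz inequality give

$$\Delta_1:=\alpha\alpha_*+\gamma\gamma_*-\alpha^2-\gamma^2\ge0.$$

Optimality and (7) give

$$\Delta_2:=\alpha^2+\sigma\gamma^2-\alpha_*^2-\sigma\gamma_*^2\ge0.$$

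By (8) and (10), to prove $\rho_\theta\ge r$ it suffices to show that

$$\Delta:=\alpha^2+(\sigma+\theta)\gamma^2-r\big(\alpha_*^2+\gamma_*^2/\theta\big)\ge0 .$$

For $r=\sigma\theta=2\theta(1-\theta)$, this follows at once from $\Delta_2\ge0$.

If $\theta<\frac12$, then $\sigma>1$, so (6) and $\Delta_2\ge0$ give $\gamma\ge\gamma_*$. If $\theta=\frac12$, then $\gamma=\gamma_*$ by Proposition 3.3(i). In both cases

$$\alpha^2+(\sigma+\theta)\gamma^2\ge\alpha_*^2+(2-\theta)\gamma_*^2.$$

So $r=\theta(2-\theta)$ works, and this matches the upper bound of Step 2.

For $\theta=\frac59$ and $r=0.79$, expanding gives

$$\begin{aligned}\Delta-13.8\,\Delta_1-9\,\Delta_2={}&\big(5.8\,\alpha^2-13.8\,\alpha\alpha_*+8.21\,\alpha_*^2\big)\\&+\big(\tfrac{326}{45}\gamma^2-13.8\,\gamma\gamma_*+6.578\,\gamma_*^2\big).\end{aligned}$$

Both forms are non-negative, since $5.8\times8.21=47.618$ and $\frac{326}{45}\times6.578>47.65$ both exceed $6.9^2=47.61$. Hence $\Delta\ge0$.

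*Upper bound in (ii).* The bound $20(1-\theta)$ is trivial for $\theta<\frac34$, so assume that $\sigma\le\frac12$. In Lemma 3.4 take

$$s_1=1,\qquad \mu\in(\sigma,1],\qquad s_2=\frac5{4(\mu-\sigma)}.$$

The left side of (12) is $(1+\sigma)(\mu+\frac14)>\frac14$. The right side is $\frac14(\sigma+\mu-1)^2\le\frac14$. Here $\delta=(1-\sigma)/\mu$, and

$$F\Big(1,\frac{-\delta}{1+\theta s_2}\Big)=3-\theta+\frac{\delta^2}{1+\theta s_2}.$$

So (13) gives

$$\rho_\theta\le\frac{g}{g+(1-\sigma)^2},\qquad g=(3-\theta)\mu^2(1+\theta s_2).$$

If $\theta=1$, then $g=2\mu^2+\frac52\mu\to0$ as $\mu\downarrow0$, so $\rho_1=0$.

If $\theta<1$, take $\mu=2\sigma$. Then $g=10\sigma+\frac{11}2\sigma^2+\frac34\sigma^3\le10\sigma(1+8\sigma)$, while $g+(1-\sigma)^2\ge1+8\sigma$. Thus $\rho_\theta\le10\sigma=20(1-\theta)$.

*Upper bound in (iii).* For $\theta\le0.55$, Step 2 gives $\rho_\theta\le0.7975$. For $\theta\in[0.55,1]$, take $s_1=\frac52$, $s_2=0$ and $\mu=\frac{15}{14}$ in Lemma 3.4.

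With $\ell=1+\frac52\sigma\in[1,\frac{13}4]$, condition (12) reads $56\ell>(8\ell-13)^2$. It holds at both endpoints, and hence throughout by convexity. Now $\delta=\frac43(2\theta-1)$ and

$$\max F=(1-\delta)^2+\frac{(s_1+\delta)^2}{\theta s_1}.$$

Therefore

$$\rho_\theta\le\frac{540\theta-225\theta^2}{640\theta^3-864\theta^2+714\theta+49}.$$

Put $x=\theta-\frac12>0$. Four times the denominator minus five times the numerator equals

$$2560x^3+1509x^2-255x+\tfrac{45}4 .$$

This is positive because $255^2<45\times1509$. The bound is therefore below $4/5$ on the compact interval $[0.55,1]$, and so is its maximum. ∎

**Remark 3.4 (What remains open).** The constant $8/9$ is exact, but we have located the best net-load guarantee only to within $0.01$. We make no claim about non-affine tariffs, or about tariffs tailored to a known population.

## A. Proofs

### A.1 Existence of an optimal policy

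Put $\chi=1/(1+\|W\|_{\rm op})$ and $J=I-\chi(I+A)$. On $\mathcal L^2$, the operator $J$ has norm at most $1-\chi$. On $\mathcal L^\infty$, its norm is bounded independently of $\pi$. By the Riesz–Thorin theorem [5, Theorem 6.27], its norm on $\mathcal L^r$ is at most $\|J\|_{2}^{2/r}\|J\|_{\infty}^{1-2/r}$ for $r>2$. For $r$ close to 2, this is bounded by a constant less than 1, uniformly in $\pi$.

Since $(I+A)^{-1}=\chi\sum_{j\ge0}J^j$ and $q$ is bounded, (2) shows that equilibrium actions are bounded in $\mathcal L^r$, uniformly in $\pi$.

Along a maximising sequence of policies, the laws of $(q,a_1,\dots,a_n)$ therefore have a weakly convergent subsequence, and squares are uniformly integrable. Expected profit passes to the limit. So do the identities

$$\mathbb E\big[\varphi(a_i)\big(a_i-W_i(p+y_i^0-u_i)\big)\big]=0\qquad(\varphi\text{ bounded and continuous}).$$

Use the limit law as a policy, with $m_i=a_i$. By these identities, following the recommendation is its equilibrium. This policy attains the supremum. ∎

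### A.2 Proof of Lemma 3.4

*The market.* Choose a unit vector $e'\perp e$, a small $\varepsilon>0$ and a large integer $N$. Let $\xi$ be a fair random sign, and set

$$h_1=1+s_1,\qquad h_2=1-\delta,\qquad v_j=e+\varepsilon h_je',\qquad LQ=\xi e'/\varepsilon .$$

Then $v_j\cdot LQ=h_j\xi$. There are $N$ consumers of each type $j\in\{1,2\}$. Those of type $j$ have

$$E_i=\mathbb Rv_j,\qquad C_i=\big(Ns_j/|v_j|^2-1\big)I.$$

For any $\eta>0$, this population is $\eta$-competitive once $N$ is large.

*Constraints satisfied by every policy.* For $i$ of type $j$, write $z_i=\tau_iv_j/N$. Let $t_j$ be the average of the $\tau_i$ over type $j$, so that $Z=t_1v_1+t_2v_2$. Equation (2) becomes

$$s_j\tau_i=P_i\big(h_j\xi-v_j\cdot Z\big). \tag{14}$$

Define symmetric $2\times2$ matrices by

$$H_{jl}=v_j\cdot v_l+s_j\mathbf 1_{j=l},\qquad M_{jl}=\frac{v_j\cdot(2I-L)v_l}{2-\kappa}+\sigma s_j\mathbf 1_{j=l}.$$

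Multiply (14) by $\tau_i$, take expectations and average over type $j$. This gives

$$D_j:=\mathbb E\big[t_j\big(h_j\xi-(Ht)_j\big)\big]=\frac{s_j}N\sum_{i\text{ of type }j}\mathbb E(\tau_i-t_j)^2\ge0 .$$

We also have $T=\sum_j(s_j\mathbb Et_j^2+D_j)$. So (7) becomes

$$\frac{2\theta V}{2-\kappa}=\mathbb E[t\cdot Mt]+\sigma(D_1+D_2).$$

For any $\mu_1,\mu_2>\sigma$, it follows that

$$\frac{2\theta V}{2-\kappa}\le\mathbb E\,\Lambda(t,\xi),\qquad\Lambda(t,\xi)=t\cdot Mt+\sum_j\mu_jt_j\big(h_j\xi-(Ht)_j\big). \tag{15}$$

Equality holds if and only if $D_1=D_2=0$.

*The multipliers.* Set $\bar t=h_1/H_{11}$ and

$$\mu_1=\frac{2M_{11}}{H_{11}},\qquad\mu_2=\frac{(2M_{12}-\mu_1H_{12})\,\bar t}{H_{12}\bar t-h_2}.$$

At $t^\circ=(\bar t\xi,0)$ we then have

$$\partial_{t_1}\Lambda=(2M_{11}-\mu_1H_{11})\,\bar t\xi=0,$$

$$\partial_{t_2}\Lambda=\big[(2M_{12}-\mu_1H_{12})\bar t+\mu_2(h_2-H_{12}\bar t)\big]\xi=0 .$$

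The part of $\Lambda$ that is quadratic in $t$ is $-t\cdot Kt$, where $K_{jl}=\frac12(\mu_j+\mu_l)H_{jl}-M_{jl}$. None of these coefficients depends on $N$.

Note that $\sigma<\nu<1$, so $\delta>0$. As $\varepsilon\to0$, we have $H_{jl}\to1+s_j\mathbf 1_{j=l}$ and $M_{jl}\to1+\sigma s_j\mathbf 1_{j=l}$. Hence

$$\bar t\to1,\qquad H_{12}\bar t-h_2\to\delta,\qquad\mu_1\to2\nu>\sigma,\qquad\mu_2\to\mu>\sigma,$$

$$K\to\begin{pmatrix}1+\sigma s_1&\nu+\frac\mu2-1\\[2pt] \nu+\frac\mu2-1&\mu-1+(\mu-\sigma)s_2\end{pmatrix}.$$

The limit is positive definite by (12). So for small $\varepsilon$, the multipliers are well defined and exceed $\sigma$, and $t^\circ$ is the unique maximiser of $\Lambda(\cdot,\xi)$.

*The optimal policies.* Tell type 1 the value of $q$ and tell type 2 nothing. By (14), the equilibrium has $\tau_i=\bar t\xi$ for type 1 and $\tau_i=0$ for type 2. Thus $t=t^\circ$ and $D_1=D_2=0$.

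This policy gives equality in (15) and maximises its right side, so it is optimal. Any other optimal policy must also have $t=t^\circ$ and $D_1=D_2=0$. It therefore induces the same actions.

*Welfare.* By (8), every optimal policy has

$$2\theta G=\bar t^{\,2}\big[v_1\cdot(2I-L)v_1+(2-\theta)s_1+\theta|v_1|^2/N\big].$$

This tends to $2-\kappa+(2-\theta)s_1$ as $\varepsilon\to0$ and $N\to\infty$.

In (9), take $z_i'=x_j\xi v_j/N$ for $i$ of type $j$, and write $v=x_1v_1+x_2v_2$. Since $C_i\preceq C_i+I$, we get

$$2\theta G^{\rm fb}\ge2h_1x_1+2h_2x_2-v\cdot Lv-\theta(s_1x_1^2+s_2x_2^2).$$

The right side tends to $F(x_1,x_2)$ as $\varepsilon\to0$. Dividing proves (13). ∎
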